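# Limits of Random Greedy for Submodular Maximization with Cardinality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Buchbinder, Feldman, Naor and Schwartz showed that a randomized greedy algorithm is a $1/e$-approximation for maximizing a non-negative submodular function subject to a cardinality constraint $k$. Other polynomial time algorithms now achieve $0.464$. We prove that no randomized greedy rule can match them. An algorithm that makes polynomially many queries, each having only $o(k)$ elements outside its final output, cannot guarantee any constant ratio above $4/9$. The bound covers continuous greedy algorithms that access the objective by sampling, and it survives $o(k)$ bits of advice about the objective. For monotone objectives, in contrast, the classical greedy algorithm obeys this restriction and is optimal.

We also examine the two fast matroid algorithms of Buchbinder et al. The ratio $(1+e^{-2})/4$ of their swap-based algorithm is tight, even on uniform matroids and with any polynomial number of iterations. The ratio of Residual Random Greedy on uniform matroids is exactly $1-\ln 2$. Hence, neither algorithm reaches $1/e$.

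## 1 Introduction

Let $\mathcal N$ be a ground set of $n$ elements. A function $f:2^{\mathcal N}\to\mathbb R$ is submodular if the marginal value $f(S\cup\{u\})-f(S)$ of an element $u\notin S$ never increases as $S$ grows. Cut functions and coverage functions are standard examples. We study the maximization of a non-negative submodular function over sets of size at most $k$, or exactly $k$.

For monotone objectives, the greedy algorithm achieves $1-1/e$ [23], and polynomially many value queries cannot do better [22]. For non-monotone objectives it has no constant guarantee. Buchbinder, Feldman, Naor and Schwartz [6] found a simple repair. Their Random Greedy algorithm repeatedly adds a uniformly random one of the $k$ elements of largest marginal value, and achieves $1/e$ for the constraint $|S|\le k$. This equals the guarantee of measured continuous greedy [15]. They also obtained $1/e+0.004$ by drawing from a wider set of candidates and combining the result with a double greedy procedure.

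The best ratio later rose to $0.385$ [4], $0.401$ [5], $4/9-\varepsilon$ [2] and $2\sqrt3-3-\varepsilon\approx0.4641$ [1]. Chen, Gao, Lin, Sun and Zhang [10] characterized the optimal ratio under a matroid constraint by a variational formula. Already for a cardinality constraint, $0.4705$ is unattainable [2].

This leaves open how far the random greedy idea itself can go. One could vary the number of candidates over time, weight them by their marginal values, use the whole history of the run, or look a few elements ahead. Can some rule of this kind be optimal, as greedy is in the monotone case? We show that none can.

### 1.1 Our Results

**A Barrier for Greedy Algorithms:** We use only one property of a greedy algorithm: it keeps what it has tried. Define the *waste* of a run with output $S$ as the maximum of $|Q\setminus S|$ over all queried sets $Q$.

To include continuous algorithms, we work with a stronger query called a *probe*. The algorithm submits a vector $x\in[0,1]^{\mathcal N}$. The oracle draws a set $R$ containing each element $u$ independently with probability $x_u$. It returns $R$, the value $f(R)$, and the values of all sets that differ from $R$ in one element. The output may be a fractional solution $\hat x$, whose value is given by the multilinear extension of $f$. The waste is then
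$$\max_{x\text{ probed}}\ \sum_{u\in\mathcal N}\max\{x_u-\hat x_u,\,0\}.$$
For integral vectors, the two definitions agree.

The following algorithms can all be implemented with probes and zero waste:

- the classical greedy algorithm [23];
- Random Greedy, Wide Random Greedy and Residual Random Greedy [6];
- the sampling greedy algorithms of [7, 13];
- continuous greedy [8] and measured continuous greedy [15], before rounding.

THEOREM 1.1. *For every $\varepsilon\in(0,1/2]$ there is $\delta>0$ such that the following holds for infinitely many $k$, under either of the constraints $|S|\le k$ and $|S|=k$. There is a distribution over non-negative submodular functions on $O(k/\varepsilon)$ elements on which every randomized algorithm making at most $e^{\delta k}$ probes satisfies, with probability at least $1-e^{-\delta k}$, one of the following:*

- *its waste exceeds $\delta k$, or*
- *its output has value at most $(4/9+\varepsilon)\cdot f(OPT)$.*

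COROLLARY 1.1. *An algorithm that makes polynomially many probes and always has waste $o(k)$ cannot guarantee a constant ratio above $4/9$ under a cardinality constraint. This remains true if it receives $o(k)$ bits of advice that depend arbitrarily on $f$. It also remains true for the best output of polynomially many such runs that do not share oracle answers.*

Neither statement restricts computation time. Since $4/9<2\sqrt3-3$, algorithms of small waste are strictly weaker than general polynomial time algorithms for $|S|\le k$. In particular, no hardness result for general algorithms implies Theorem 1.1.

We do not prove that $4/9$ is attainable with small waste. The best guarantee we know in this class is $1/e$.

**Exact Ratios for Fast Matroid Algorithms:** Buchbinder et al. [6] gave two algorithms for a matroid constraint of rank $k$, both restated in Section 4. Random Greedy for Matroids performs $k$ random swaps and achieves $(1+e^{-2})/4-\varepsilon\approx0.283$ [6, Theorem 1.6]. It deletes many elements, so Theorem 1.1 does not apply to it. We show that its analysis is tight and that further iterations do not help.

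THEOREM 1.2. *For every $\varepsilon\in(0,1]$ there is $\delta>0$ such that, for infinitely many $k$, some non-negative submodular function on $O_\varepsilon(k)$ elements has the following property. With probability at least $1-e^{-\delta k}$, all solutions held during the first $e^{\delta k}$ iterations of Random Greedy for Matroids on the uniform matroid of rank $k$ have value at most $\left(\frac{1+e^{-2}}4+\varepsilon\right) f(OPT)$. This holds for every way of breaking ties and choosing the exchange bijections.*

The second algorithm, Residual Random Greedy, achieves $1/4$ for every matroid [6, Theorem 1.5].

THEOREM 1.3. *For non-negative submodular functions, the worst-case approximation ratio of Residual Random Greedy over uniform matroids is exactly $1-\ln2\approx0.307$. Consequently, its ratio over general matroids is at most $1-\ln 2$.*

| Algorithms | Constraint | Guarantee | Limit (this work) |
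|---|---|---|---|
| Waste $o(k)$, polynomially many probes | at most $k$ elements | $1/e$ [6] | $4/9$ |
| Random Greedy for Matroids | matroid | $\frac{1+e^{-2}}{4}-\varepsilon$ [6] | $\frac{1+e^{-2}}{4}$ |
| Residual Random Greedy | uniform matroid | $1-\ln2$ (this work) | $1-\ln 2$ |

Table 1: Summary of results. General algorithms achieve $0.464$ in all three settings [1].

### 1.2 Techniques

**Two Hidden Sets:** Consider a small set $Z$ and a large set $Y$. Taking a fraction $z$ of $Z$ earns $2z/3$ and uses almost no budget. Spending the budget on $Y$ appears to earn a further $(1-z)/3$. The apparent value is therefore $(1+z)/3$, which reaches $4/9$ at $z=1/3$.

We hide two small random subsets $B$ and $C$ in $Z$. The set $B$ has no effect until $z$ passes $1/3$. At that point it becomes harmful and easy to identify. By then, however, a greedy algorithm owns a third of $B$, which cancels every further gain from $Z$.

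The set $C$ is never discovered. It ensures that a hidden part of $Y$ keeps its full value when $Z\setminus(B\cup C)$ is taken, so the optimum is about $1$.

We conceal $C$ by the smoothing method of Vondrák [26], which builds on Feige, Mirrokni and Vondrák [12]. Hidden groups of unequal sizes also appear in [10]. Combining an almost unconstrained part with a budget-limited part follows Oveis Gharan and Vondrák [24] and Qi [25]. The new ingredient is $B$, which is revealed only after the algorithm has committed to part of it.

**Filling Holes with Smaller Elements:** For the analysis of Random Greedy for Matroids to be tight, deleting an element must lose all the value it originally contributed. The difficulty is that the deleted element and its substitutes then become attractive again. We use a coverage function with classes of elements of decreasing size, each much more plentiful than the previous one. Small elements fill the holes left by deletions so quickly that few large elements are ever candidates.

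### 1.3 Related Work

Lower bounds for greedy-like algorithms were systematized in the priority model of Borodin, Nielsen and Rackoff [3]. Huang and Borodin [19] proved such bounds for deterministic double-sided algorithms for unconstrained submodular maximization. Our model is one-sided, but it permits randomization, fractional solutions and any order of processing.

Hardness results for general algorithms appear in [2, 10, 14, 24, 25]. The $4/9$-approximation of Aggarwal and Lu [2] may query anywhere in the cube, so it does not supply an algorithm matching Theorem 1.1.

Ganz, Nuti and Schwartz [16] sharpened the analysis of Residual Random Greedy to obtain a ratio of about $0.2749$ for submodular welfare in random order. Other swap processes are studied in [11, 20, 21]. Theorem 1.2 concerns the original rule of [6], which performs every swap unconditionally.

**Paper Organization:** Section 2 collects notation and probabilistic tools. Section 3 proves Theorem 1.1 and Corollary 1.1. Section 4 proves Theorems 1.2 and 1.3.

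## 2 Preliminaries

We write $S+u$ and $S-u$ for insertion and deletion, $f_u(S)=f(S+u)-f(S)$, and $a_+=\max\{a,0\}$. Sets are identified with their characteristic vectors. The multilinear extension is $F(x)=\mathbb E[f(\mathtt R(x))]$, where $\mathtt R(x)$ contains each $u$ independently with probability $x_u$.

A vector is feasible if its coordinates sum to at most $k$, or exactly $k$, according to the constraint. Pipage rounding shows that $F(x)\le f(OPT)$ for every feasible $x$ [8, 26].

LEMMA 2.1. (Hoeffding [18]) *Let $X$ be the average of $m$ independent $[0,1]$-valued variables, or of $m$ samples drawn without replacement from a list of numbers in $[0,1]$. For $a>0$, each of the events $X>\mathbb E[X]+a$ and $X<\mathbb E[X]-a$ has probability at most $e^{-2a^2m}$.*

LEMMA 2.2. (Lemma 2.2 of [6]) *If $g$ is non-negative and submodular, and a random set $R$ contains each element with probability at most $p$, then $\mathbb E[g(R)]\ge(1-p)\,g(\varnothing)$.*

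We also use a standard drift bound in the spirit of Hajek [17].

LEMMA 2.3. *Let $X_0,X_1,\dots$ be an adapted process with $|X_{i+1}-X_i|\le\Delta$, let $\nu$ be a stopping time, and let $0<\gamma\le\Delta$. Suppose that the conditional expectation of $X_{i+1}-X_i$ is at most $-\gamma$ whenever $i<\nu$ and $X_i>0$. Then, for $a>0$,*
$$\Pr\big[\exists\, i<i'\le\min\{T,\nu\}:\ X_i\le0,\ X_{i'}>a+\Delta\big]\le T^2e^{-a\gamma/(2\Delta^2)} .$$

*Proof.* We may take $i$ to be the last index before $i'$ with $X_i\le0$. Then $m=i'-i-1\ge1$. The variables
$$(X_{l+1}-X_l+\gamma)\cdot\mathbf 1[l<\nu,\ X_l>0]$$
are supermartingale differences of absolute value at most $2\Delta$, and their sum over $i<l<i'$ exceeds $a+\gamma m$. For fixed $i$ and $i'$, Azuma's inequality bounds the probability of such a sum by
$$\exp\left(-\frac{(a+\gamma m)^2}{8m\Delta^2}\right)\le e^{-a\gamma/(2\Delta^2)}.$$
A union bound over $i$ and $i'$ completes the proof. ∎

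## 3 The Core Lower Bound

### 3.1 The Hard Distribution

Let $r=\lceil6/\varepsilon\rceil\ge12$ and $\eta=1/r$. Let $\ell$ be an integer that is sufficiently large in terms of $r$. The ground set is the disjoint union of $Z$ and $Y$, where
$$|Z|=r\ell,\qquad |Y|=r^3\ell,\qquad k=(r^2+r-2)\ell .$$
Choose uniformly random sets $B,C\subseteq Z$ of size $\ell$, and a uniformly random set $O\subseteq Y$ of size $r^2\ell$. The three choices are *independent*, so $B$ and $C$ may intersect. Each hidden set is an $\eta$ fraction of the part containing it.

For $x\in[0,1]^{\mathcal N}$, let $z,y,b,c,o$ be the averages of $x$ over $Z,Y,B,C,O$, respectively. Put
$$\xi=o-y,\qquad\zeta=z-c .$$

We need a version of the product $\xi\zeta$ that vanishes near the origin. Fix a smooth function $\omega:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define $\psi(0)=0$ and $\psi(\rho)=\omega(1+\ln(4\rho)/\Lambda)$ for $\rho>0$. Then $\rho\psi'=\omega'/\Lambda$ and $\rho^2\psi''=\omega''/\Lambda^2-\omega'/\Lambda$. We may therefore choose $\Lambda=\Lambda(\eta)>0$ so that
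$$|\rho\psi'(\rho)|\le\beta\quad\text{and}\quad|\rho^2\psi''(\rho)|\le\beta,\qquad\text{where }\beta=\eta^3/3 .$$

Let $H(\xi,\zeta)=\xi\zeta\,\psi(\xi^2+\zeta^2)$. This function equals $\xi\zeta$ when $\xi^2+\zeta^2\ge1/4$. Moreover, there is $\tau=\tau(\eta)>0$ such that $H=0$ whenever $|\xi|,|\zeta|\le2\tau$. Define
$$\Gamma(x)=\frac{y(1-z)}\eta+H(\xi,\zeta)+\eta\big(4-(y+z)^2\big),$$
$$\Phi(x)=\frac23z-b\left(z-\frac13\right)_++\frac13\Gamma(x).$$
The objective $f$ is the restriction of $\Phi$ to sets.

LEMMA 3.1. *The function $f$ is non-negative and submodular.*

*Proof.* Since $b,z\le1$, we have $b(z-1/3)_+\le2z/3$. The bounds $0\le o\le y/\eta$ and $0\le1-c\le(1-z)/\eta$ give
$$-y\le\xi\le y/\eta,\qquad-(1-z)\le\zeta\le(1-z)/\eta .$$
Hence $\xi\zeta\ge-y(1-z)/\eta$. As $\psi\in[0,1]$, the same lower bound holds for $H$. Thus $\Gamma\ge0$, and $f$ is non-negative.

As set functions, $b$ and $(z-1/3)_+$ are non-negative, non-decreasing and supermodular. Their product is therefore supermodular. It remains to show that all second partial derivatives of $\Gamma$ are non-positive.

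With $\rho=\xi^2+\zeta^2$, we have
$$H_{\xi\xi}=6\xi\zeta\psi'+4\xi^3\zeta\psi'',\qquad H_{\xi\zeta}=\psi+2\rho\psi'+4\xi^2\zeta^2\psi'' ,$$
and $H_{\zeta\zeta}$ is symmetric to $H_{\xi\xi}$. Since $|\xi\zeta|\le\rho/2$,
$$|H_{\xi\xi}|,\ |H_{\zeta\zeta}|\le5\beta,\qquad|H_{\xi\zeta}-\psi|\le3\beta .$$

For $u\in Y$ and $v\in Z$, let
$$\lambda_u=|Y|\frac{\partial\xi}{\partial x_u}\in\{-1,\ r-1\},\qquad\lambda_v=|Z|\frac{\partial\zeta}{\partial x_v}\in\{1,\ 1-r\}.$$
These numbers have absolute value at most $r$, and $\lambda_u\lambda_v\le r$. For $u,u'\in Y$,
$$|Y|^2\frac{\partial^2\Gamma}{\partial x_u\partial x_{u'}}=\lambda_u\lambda_{u'}H_{\xi\xi}-2\eta\le5\beta r^2-2\eta<0 .$$
The calculation for two elements of $Z$ is the same. Finally, for $u\in Y$ and $v\in Z$,
$$|Y||Z|\frac{\partial^2\Gamma}{\partial x_u\partial x_v}=-r+\lambda_u\lambda_vH_{\xi\zeta}-2\eta\le-r+r+3\beta r^2-2\eta<0 .\qquad∎$$

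OBSERVATION 1. *Under either constraint, $f(OPT)\ge1-\eta$.*

*Proof.* Take $O$ together with $(r-2)\ell$ elements of $Z\setminus(B\cup C)$. This set has size $k$. It has $z=1-2\eta$, $y=\eta$, $o=1$ and $b=c=0$. Thus $H=(1-\eta)(1-2\eta)$, and
$$\Gamma\ge2\eta+(1-3\eta)+3\eta=1+2\eta .$$
Its value is at least $\frac23(1-2\eta)+\frac13(1+2\eta)\ge1-\eta$. ∎

OBSERVATION 2. *Let $R$ be a random set with marginals $x$ whose membership indicators have non-positive pairwise covariances. Then $\mathbb E[f(R)]\le\Phi(x)+\eta$. In particular, $F(x)\le\Phi(x)+\eta$.*

*Proof.* The function $\Phi$ is Lipschitz in the five averages, with a constant depending only on $\eta$. Each average is taken over at least $\ell$ elements, so its value at $R$ has variance at most $1/(4\ell)$. Hence $\mathbb E[f(R)]-\Phi(x)=O_\eta(\ell^{-1/2})$, which is at most $\eta$ for large $\ell$. ∎

### 3.2 Algorithms of Small Waste

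Let $\Phi_B$ be obtained from $\Phi$ by deleting the term $H$. Let $\Phi_0$ be obtained by deleting the term $-b(z-1/3)_+$ as well. Their restrictions to sets, $f_B$ and $f_0$, are also non-negative and submodular. The function $f_B$ does not depend on $C$ or $O$, and $f_0$ depends on none of the hidden sets.

LEMMA 3.2. *If a feasible vector $x$ has $z\le1/3$ or $b\ge1/3-3\eta$, then $\Phi_B(x)\le4/9+4\eta$.*

*Proof.* Feasibility gives $y/\eta\le k/|O|\le1+\eta$. Therefore
$$\Phi_B(x)\le\frac{1+z}3-b\left(z-\frac13\right)_++\frac{5\eta}3 .$$
If $z\le1/3$, the first two terms sum to at most $4/9$. Otherwise, they sum to
$$\frac49+\left(z-\frac13\right)\left(\frac13-b\right)\le\frac49+2\eta .\qquad∎$$

*Proof.* [Proof of Theorem 1.1] Consider an algorithm making at most $q$ probes. Run it on $f$, $f_B$ and $f_0$, using the same random bits for the algorithm and for the oracle's sampling. These bits are independent of $(B,C,O)$.

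In the run on $f_0$, list the probed vectors in order, followed by the output. Let $x^*$ be the first vector in this list with $z(x^*)>1/3-\eta$, if one exists. We exclude three events, each bounded using Lemma 2.1.

1. *In the run on $f_B$, a sampled set or the output has $|\xi|>\tau$ or $|\zeta|>\tau$.* This run is independent of $(C,O)$, so the probability is at most $4(q+1)e^{-2\tau^2\ell}$.
2. *In the run on $f_0$, a probe with $z\le1/3-\eta$ produces a sample with $z>1/3-\eta/2$.* The probability is at most $qe^{-\eta^2\ell/2}$.
3. *The vector $x^*$ exists and $b(x^*)<1/3-2\eta$.* The run on $f_0$ is independent of $B$, so the probability is at most $e^{-2\eta^2\ell}$.

The ratio $k/\ell$ depends only on $\eta$. We may thus choose $\delta=\delta(\eta)>0$ so that $\delta k\le\eta\ell$ and, for $q\le e^{\delta k}$ and large $\ell$, the three probabilities sum to at most $e^{-\delta k}$. Assume that none of the events occurs.

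Changing one element changes $\xi$ and $\zeta$ by at most $1/\ell\le\tau$. Hence $H$ vanishes on every set whose value is reported in the run on $f_B$. By induction on the probes, the runs on $f$ and $f_B$ coincide. Their common output $\hat x$ satisfies $\Phi(\hat x)=\Phi_B(\hat x)$.

In the run on $f_0$, every set whose value is reported before $x^*$ has $z\le1/3-\eta/2+1/|Z|\le1/3$. On these sets $f_B=f_0$. So the actual run also agrees with the run on $f_0$, up to and including the choice of $x^*$.

Suppose that the waste is at most $\delta k$. If $x^*$ does not exist, all three runs coincide and $z(\hat x)\le1/3$. Otherwise, $x^*$ is a probe or the output of the actual run, and
$$b(\hat x)\ge b(x^*)-\frac{\delta k}{\ell}\ge\frac13-3\eta .$$
Lemma 3.2 applies in both cases. Together with Observations 1 and 2 and the bound $\eta\le1/12$, it gives
$$\frac{F(\hat x)}{f(OPT)}\le\frac{4/9+5\eta}{1-\eta}\le\frac49+6\eta\le\frac49+\varepsilon .\qquad∎$$

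*Proof.* [Proof of Corollary 1.1] Fix $\varepsilon$, and let $k$ be large. Each choice of an advice string and of one of the runs defines an algorithm without advice. If it attempts more than $e^{\delta k}$ probes, we stop it with an arbitrary feasible output.

There are $e^{o(k)}$ such algorithms. By a union bound, with probability $1-o(1)$ the conclusion of Theorem 1.1 holds for all of them at once. The runs actually performed have waste below $\delta k$. Hence the expected ratio over the hard distribution is at most $4/9+\varepsilon+o(1)$, and the same bound holds for some function in its support. ∎

**Remark:** By Observation 2, the bound also holds after any rounding that preserves marginals and creates no positive pairwise correlations. Swap rounding [9] is one example.

## 4 Tight Examples for the Matroid Algorithms

Following [6], both algorithms first add $2k$ dummy elements that do not affect $f$. On the uniform matroid of rank $k$, they take the following form.

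**Algorithm 1: Residual Random Greedy [6].** Start with $S_0=\varnothing$. For $i=0,\dots,k-1$, let $M$ consist of $k-i$ elements outside $S_i$ of largest marginal value. Draw $u\in M$ uniformly and set $S_{i+1}=S_i+u$.

**Algorithm 2: Random Greedy for Matroids [6].** Start with a set $S_0$ of $k$ dummy elements. Given $S_i$, let $M$ consist of $k$ elements outside $S_i$ of largest marginal value, and choose a bijection $g:M\to S_i$. Draw $u\in M$ uniformly and set $S_{i+1}=S_i+u-g(u)$. The version in [6] returns $S_k$.

Both examples use one template.

OBSERVATION 3. *Let $|O|=k$ and $o(S)=|S\cap O|/k$. Let $G$ be non-negative, monotone and submodular, and let $z$ be additive with values in $[0,1]$. Suppose that both depend only on $S\setminus O$. Then*
$$f=(1-o)\,G+o\,(1-z)$$
*is non-negative and submodular, and $f(O)=1$. If $S\cap O=\varnothing$, then $f(S)=G(S)$, and each element of $O$ has marginal value $(1-z(S)-G(S))/k$.*

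*Proof.* At any set $S$, an element of $O\setminus S$ has marginal value $(1-z(S)-G(S))/k$. Any other element $u\notin S$ has marginal value $(1-o(S))G_u(S)-o(S)z(\{u\})$. Both expressions are non-increasing in $S$. The remaining claims are immediate. ∎

### 4.1 Residual Random Greedy

*Proof.* [Proof of Theorem 1.3] We begin with the example. Fix $\sigma>0$ and $k>2/\sigma$, and define the increasing concave function
$$v(t)=\sigma t+\int_0^t(2e^{-s}-1)_+\,ds .$$
For $t\le\ln2$ the integral equals $2-t-2e^{-t}$, and for larger $t$ it equals $1-\ln2$. In both ranges,
$$v'(t)\ge(1-t-v(t))_++\sigma .$$

Let the ground set consist of disjoint sets $O$ and $Z$ of size $k$. Apply Observation 3 with $z(S)=|S\cap Z|/k$ and $G=v(z)$.

Suppose that $S_i\subseteq Z$. Since $v'$ is $2$-Lipschitz and $2/k<\sigma$, each element of $Z\setminus S_i$ has a strictly larger marginal value than every dummy element and every element of $O$. There are exactly $k-i$ such elements, so $M=Z\setminus S_i$. The output is therefore $Z$. Its value is $1-\ln2+\sigma$, while $f(OPT)\ge1$.

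For the matching guarantee, we adapt the analysis of Random Greedy in [6]. Consider any instance, and normalize $f(OPT)=1$. An element stays outside $S_i$ with probability at least
$$\prod_{l=0}^{i-1}\left(1-\frac1{k-l}\right)=1-\frac ik .$$
By Lemma 2.2, $\mathbb E[f(S_i\cup OPT)]\ge1-i/k$.

The average marginal value in $M$ is at least the average over any $k$ elements outside $S_i$. Compare with $OPT\setminus S_i$, padded with dummy elements. Submodularity gives
$$\mathbb E[f(S_{i+1})]\ge\left(1-\frac1k\right)\mathbb E[f(S_i)]+\frac{1-i/k}{k}.$$
Induction now yields
$$\mathbb E[f(S_i)]\ge2-\frac ik-2\left(1-\frac1k\right)^i .$$

For $k=1$ this suffices. For $k\ge2$, put $\lambda=-\ln(1-1/k)\ge1/k$. Choose an integer $i\le k$ with $\lambda i=\ln2+s$ and $0\le s<\lambda$. By concavity, $1-e^{-s}\ge s(1-e^{-\lambda})/\lambda=s/(k\lambda)$. Hence
$$\mathbb E[f(S_i)]\ge1-\frac{\ln2}{k\lambda}+\left(1-e^{-s}-\frac s{k\lambda}\right)\ge1-\ln2 .$$
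The dummy elements ensure that $M$ never contains an element of negative marginal value, so $f(S_k)\ge f(S_i)$. ∎

### 4.2 Random Greedy for Matroids

**The target trajectory.** Let $\sigma=\varepsilon/2\le1/2$ and $p(t)=(1-e^{-2t})/2$. For $t\in[0,1]$, define
$$\varphi(t)=\frac{1+(2t-1)e^{-2t}}4+\sigma p(t),\qquad w(t)=1+\sigma-p(t)-\varphi(t).$$
After $tk$ iterations, $\varphi(t)$ will approximately bound the value of the solution, and $w(t)/k$ is the intended marginal value of a candidate. On $[0,1]$, differentiation gives
$$\varphi'=w-\varphi=(1-t+\sigma)e^{-2t}\ge\sigma p',\qquad-3\le w'<-\tfrac18 .\tag{4.1}$$

For $t>1$, set $w(t)=w(1)$ and extend $\varphi$ by the equation $\varphi'=w-\varphi$. Then $\varphi$ is increasing on $[0,\infty)$, its derivative is Lipschitz, and
$$\varphi(t)\le w(1)\le\frac{1+e^{-2}}4+\sigma .\tag{4.2}$$

**The instance.** Fix an integer $J>16/\sigma^2$. Put $\eta=1/J$, $L=8J$ and $t_j=j\eta$. Let $k$ be a sufficiently large multiple of $J$. Define nested sets of *points* by
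$$P_j=\{1,\dots,\lceil Lk\,\varphi(t_j)\rceil\}\quad(0\le j\le J),\qquad P_{J+1}=\{1,\dots,3Lk\}.$$
For $1\le j\le J+1$, let $s_j=\lceil Lw(t_{j-1})\rceil$. By (4.1),
$$2L\ge s_1>s_2>\dots>s_{J+1}\ge1,\qquad s_{j-1}-s_j\le4\eta L\quad(j\ge2) .$$

We construct classes of elements in the order $j=1,\dots,J+1$. Each element of class $j$ covers $s_j$ points of $P_j$, and we call $s_j$ its *size*. Starting with $D_0=0$, set
$$\theta_j=\frac\eta{2(D_{j-1}+1)},\quad m_j=\left\lceil\frac{24L^2}{\theta_j}\right\rceil,\quad\mu_j=\left\lceil\frac{4L}{\theta_j}\right\rceil,\quad D_j=D_{j-1}+\mu_j2^{m_j}.$$
None of these numbers depends on $k$.

Partition $P_j$ into at most $\theta_jk/(4L)$ blocks of at most $m_j$ points, which is possible for large $k$. For every $s_j$-subset of every block, class $j$ has $\mu_j$ elements covering exactly that subset. Each point is then covered by at most $D_j$ elements of classes $1,\dots,j$.

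OBSERVATION 4. *For every set $A\subseteq P_j$ of at least $\theta_jk$ points, at least $k$ elements of class $j$ cover only points of $A$.*

*Proof.* Pack disjoint $s_j$-subsets of $A$ within each block. Fewer than $2L$ points of $A$ remain in each block, so at most $\theta_jk/2$ remain in total. We obtain at least $\theta_jk/(4L)$ subsets, each represented by $\mu_j$ elements. ∎

Let $Y$ be the union of the classes. The ground set is the disjoint union of $Y$, a set $Z$ of size $\eta k$, and a set $O$ of size $k$. It has $O_\varepsilon(k)$ elements. For a set $S$, let $U(S)$ be the set of points covered by $S\cap Y$, and put
$$V(S)=\frac{|U(S)|}{Lk},\qquad W(S)=\frac1{Lk}\sum_{u\in S\cap Y}\operatorname{size}(u),\qquad z(S)=\frac{|S\cap Z|}{|Z|}.$$
Note that $V\le W$.

Define $f$ by Observation 3 with $G=V+3\eta z$. When $S\cap O=\varnothing$, the marginal values are:

- $3/k$ for an element of $Z$;
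- $a/(Lk)\le2/k$ for an element of $Y$ covering $a$ new points;
- at most $(1-z-V)/k$ for an element of $O$.

**Invariants.** Write $V_i,W_i,z_i$ for the values at $S_i$, and let $h_j(i)=|P_j\setminus U(S_i)|$. The *stage* at time $i$ is the least $j\ge1$ such that $h_j(i')>\theta_jk$ for all $i'\le i$. It exists because $h_{J+1}\ge Lk$ always holds, and it never decreases.

Let $j$ be the stage at time $i$, and let $t=i/k$. We call time $i$ *good* if:

- (I1) $S_i\cap O=\varnothing$ and $U(S_i)\subseteq P_j$;
- (I2) $h_l(i)\le2\theta_lk$ for all $1\le l<j$;
- (I3) $z_i\ge p(t)-2\eta$;
- (I4) $W_i-V_i\le8\eta$;
- (I5) $W_i\le\varphi(t)+12\eta$.

Time $0$ is good.

LEMMA 4.1. *At a good time in stage $j$, the candidate set $M$ consists of all of $Z\setminus S_i$, together with elements of $Y$ that each cover at least $s_j$ new points. The inserted element has expected size at most $s_j+6\eta L$, where elements of $Z$ have size $0$. In expectation, it covers at most $6\eta L$ points of $U(S_i)$.*

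*Proof.* By (I2), $V_i\ge\varphi(t_{j-1})-\eta$, and this is trivial for $j=1$. With (I5), it gives $\varphi(t_{j-1})\le\varphi(t)+13\eta$. Since $p$ is increasing and $\varphi'\ge\sigma p'$ on $[0,1]$, we obtain
$$p(t)\ge p(t_{j-1})-13\eta/\sigma .$$
Using (I3) and $\eta<\sigma^2/16$,
$$1-z_i-V_i\le w(t_{j-1})-\sigma+3\eta+\frac{13\eta}\sigma<w(t_{j-1})\le\frac{s_j}L .$$

By the definition of the stage and Observation 4, at least $k$ elements cover $s_j$ new points each. They are strictly preferable to the dummy elements and to the elements of $O$. The elements of $Z\setminus S_i$ are strictly preferable to all others. This proves the first claim.

The elements of $M\cap Y$ have size at least $s_j$, so their classes are at most $j$. If $j\ge3$, each candidate of class at most $j-2$ covers a point of $P_{j-1}\setminus U(S_i)$. By (I2), there are at most $2\theta_{j-1}kD_{j-2}\le\eta k$ such candidates. Each has size at most $2L$, and every other candidate has size at most $s_j+4\eta L$.

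Thus the inserted element $u$ satisfies $\mathbb E[(\operatorname{size}(u)-s_j)_+]\le6\eta L$. Both remaining claims follow. ∎

LEMMA 4.2. *For some $\delta=\delta(\varepsilon)>0$, all times $i\le e^{\delta k}$ are good with probability at least $1-e^{-\delta k}$.*

*Proof.* Let $\nu$ be the first time that is not good. By Lemma 4.1, (I1) still holds at time $\nu$. For each other invariant, we give a process $X_i$ with negative drift whenever $i<\nu$ and $X_i>0$. All expectations below are conditioned on the past. The deleted element is uniform in $S_i$, because $g$ is a bijection.

*Invariant (I2).* Fix $l\le J$, and let $X_i=h_l(i)-\theta_lk$. If $X_i>0$, Observation 4 shows that every element of $M\cap Y$ covers at least $s_l$ new points. Such an element has class at most $l$, so these points lie in $P_l$. By Lemma 4.1, $|M\cap Y|\ge(1-\eta)k$.

On the other hand, each covered point becomes uncovered with probability at most $1/k$. By (4.1), the drift is at most
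$$\frac{|P_l|}k-(1-\eta)s_l\le L\big(\varphi(t_l)-w(t_l)+2\eta\big)+\frac1k\le L(2\eta-\sigma e^{-2})+\frac1k .$$
Since $\eta<\sigma/32$, this is at most $-\eta L$ for large $k$.

*Invariant (I3).* Let $X_i=k(p(t)-z_i-\eta)$. Each element of $Z$ changes its membership with probability $1/k$, so $kz_i$ has drift $1-2z_i$. By concavity, $kp(t)$ increases by at most $p'(t)=1-2p(t)$ in one iteration. When $X_i>0$, its drift is therefore at most $-2\eta$.

*Invariant (I4).* Let $X_i=k(W_i-V_i-7\eta)$. If point $a$ is covered by $n_a$ elements of $S_i$, then
$$Lk(W_i-V_i)=\sum_a(n_a-1)_+ .$$
Perform the deletion first. It decreases this sum by at least a $1/k$ fraction in expectation. The insertion then increases it by at most the number of points of $U(S_i)$ that the new element covers. By Lemma 4.1, the drift of $X_i$ is at most $6\eta-(W_i-V_i)$. This is at most $-\eta$ when $X_i>0$.

*Invariant (I5).* Let $X_i=k(W_i-\varphi(t)-11\eta)$, and suppose that $X_i>0$. By (I4), $V_i>\varphi(t)+3\eta$. If the stage $j$ is at most $J$, then (I1) gives $V_i\le\varphi(t_j)+\eta$. Hence $t<t_j$, and
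$$s_j/L\le w(t_{j-1})+\eta\le w(t)+4\eta .$$
The same bound holds for $j=J+1$, because $w(1)\le w(t)$.

By Lemma 4.1, the drift of $kW_i$ is at most
$$\frac{s_j}{L}+6\eta-W_i\le w(t)-\varphi(t)-\eta=\varphi'(t)-\eta .$$
In one iteration, $k\varphi(t)$ increases by $\varphi'(t)\pm O(1/k)$. So the drift of $X_i$ is at most $-\eta/2$ for large $k$.

The increments of these $J+3$ processes are bounded independently of $k$. If an invariant fails at time $\nu$, its process exceeds $\eta k$, or $\theta_lk$ in the case of (I2). That process was non-positive at an earlier time. For (I2) this follows from the definition of the stage, and for the others it holds at time $0$.

Lemma 2.3 now gives
$$\Pr[\nu\le T]\le(J+3)\,T^2e^{-\kappa k}$$
for some $\kappa=\kappa(\varepsilon)>0$ and all large $k$. Taking $\delta=\kappa/4$ proves the lemma. ∎

*Proof.* [Proof of Theorem 1.2] At every good time, (I1), (I5) and (4.2) give
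$$f(S_i)=V_i+3\eta z_i\le\varphi(i/k)+15\eta\le\frac{1+e^{-2}}4+\sigma+15\eta\le\frac{1+e^{-2}}4+\varepsilon .$$
Since $f(OPT)\ge f(O)=1$, the theorem follows from Lemma 4.2. ∎

## References

[1] V. Aggarwal and D. Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072, 2026.

[2] V. Aggarwal and Y. Lu. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545, 2026.

[3] A. Borodin, M. N. Nielsen, and C. Rackoff. (Incremental) priority algorithms. *Algorithmica*, 37(4):295–326, 2003.

[4] N. Buchbinder and M. Feldman. Constrained submodular maximization via a nonsymmetric technique. *Mathematics of Operations Research*, 44(3):988–1005, 2019.

[5] N. Buchbinder and M. Feldman. Constrained submodular maximization via new bounds for DR-submodular functions. In *STOC*, 2024.

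[6] N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. Submodular maximization with cardinality constraints. In *SODA*, pages 1433–1452, 2014.

[7] N. Buchbinder, M. Feldman, and R. Schwartz. Comparing apples and oranges: Query tradeoff in submodular maximization. In *SODA*, 2015.

[8] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6):1740–1766, 2011.

[9] C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. In *FOCS*, 2010.

[10] S. Chen, Y. Gao, K. Lin, X. Sun, and J. Zhang. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.

[11] Y. Chen, A. Nath, C. Peng, and A. Kuhnle. Discretely beyond $1/e$: Guided combinatorial algorithms for submodular maximization. arXiv:2405.05202, 2024.

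[12] U. Feige, V. S. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 40(4):1133–1153, 2011.

[13] M. Feldman, C. Harshaw, and A. Karbasi. Greed is good: Near-optimal submodular maximization via greedy optimization. In *COLT*, 2017.

[14] M. Feldman and A. Kuhnle. Stronger hardness for submodular maximization subject to a matroid constraint. arXiv:2610.07387, 2026.

[15] M. Feldman, J. Naor, and R. Schwartz. A unified continuous greedy algorithm for submodular maximization. In *FOCS*, 2011.

[16] A. Ganz, P. Nuti, and R. Schwartz. A tight competitive ratio for online submodular welfare maximization. In *ESA*, 2023.

[17] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14(3):502–525, 1982.

[18] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

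[19] N. Huang and A. Borodin. Bounds on double-sided myopic algorithms for unconstrained non-monotone submodular maximization. In *ISAAC*, 2014.

[20] A. Kulik, T. Oliveira, R. Schwartz, and M. Singh. If it is good then drop it – a spiteful Poisson process for submodular maximization. arXiv:2608.05062, 2026.

[21] L. Mualem and M. Feldman. Using partial monotonicity in submodular maximization. arXiv:2202.03051, 2022.

[22] G. L. Nemhauser and L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 3(3):177–188, 1978.

[23] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions – I. *Mathematical Programming*, 14:265–294, 1978.

[24] S. Oveis Gharan and J. Vondrák. Submodular maximization by simulated annealing. In *SODA*, 2011.

[25] B. Qi. On maximizing sums of non-monotone submodular and linear functions. arXiv:2205.15874, 2022.

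[26] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 42(1):265–304, 2013.
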